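\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\def\R{\mathbb R}
\def\B{\mathcal B}
\def\S{\mathcal S}
\def\Q{\mathcal Q}
\def\T{\mathcal R}
\def\X{\mathcal X}
\def\conv{\mathord{\mbox{\sf conv}}}
\def\eps{\varepsilon}

\title{\bf Inner approximation with weak oracles:
from exponentially many calls to nearly linearly many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner approximation algorithm of linear multiobjective optimization
recovers a polytope with $v$ vertices and $f$ facets by calling a scalar
optimization oracle. Csirmaz proved that $v+f$ calls suffice when the oracle
always returns a vertex, and $2^v+f$ calls when it is weak, that is, free to
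return any optimal point. We show that this exponential loss can be avoided.
A randomized algorithm makes, with probability one, at most $2v+f$ calls to
the weak oracle, and no algorithm can lower the coefficient of $v$ below
$3/2$. A deterministic algorithm makes $O(N\log N)$ calls, where $N=v+f$ and
the implied constant is absolute. The bound available from geometric probing
grows with the dimension and can be quadratic in $N$. Neither algorithm needs
information on the bit size or the conditioning of the polytope. The results
carry over to multiobjective problems and to outer approximation.
\end{abstract}

\section{Introduction}

The inner product of $h,y\in\R^p$ is written as $hy$. Logarithms have base
$2$, and $0\log0=0$. For a polytope $A$ and a vector $h\ne0$, the face of $A$
on which $hy$ is minimal is denoted by $A_h$. Two vertices are {\em
neighbors} if they span an edge, and two facets are {\em adjacent} if they
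meet in a ridge. Standard facts on polytopes, their polars and their vertex
figures can be found in \cite{ziegler}.

\subsection{The problem}

Let $\S,\B\subset\R^p$ be full dimensional bounded polytopes. The initial
approximation $\S$ is known, while $\B$ can be reached only through an oracle
which minimizes linear functions on it. The task is to find
$$
   \T=\conv(\B\cup\S)
$$
with few oracle calls. Throughout, $v$ and $f$ are the numbers of vertices
and facets of $\T$, and $N=v+f$ is the size of the output. Note that
$N\ge2p+2$. The number of vertices of $\B$ is $v_\B$. We have $v=v_\B$ if
$\S\subseteq\B$, and $v\le2v_\B$ if $\S$ is a simplex.

Linear multiobjective optimization (MOLP) is an unbounded version of this
task in which each call is a scalar linear program; see Section
\ref{subsec:molp}.

\subsection{Inner approximation revisited}

The skeletal algorithm of Csirmaz \cite{csirmaz} submits a facet of the
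current approximation to the oracle. The facet is either confirmed, or a
point beyond it is returned and added to the approximation. By Csirmaz's
theorems the algorithm makes at most $v_\B+f$ calls to a {\em strong} oracle,
which returns vertices, and at most $2^{v_\B}+f$ calls to a {\em weak}
oracle, which returns arbitrary optimal points. The second estimate comes
from counting faces of all dimensions. The same count appears for the dual
Benson algorithm in \cite{els}, and recently for parametric optimization in
\cite{nemesch}.

The usual remedy is to strengthen the oracle, by lexicographic optimization
\cite{bokler,csirmaz} or by symbolic perturbation \cite{emiris}. This
requires access to the inside of the solver. A numerical perturbation does
the same job if a bound on the bit size of $\B$ is known in advance.

When the oracle is a true black box, the best earlier bound we know of comes
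from geometric probing. Dobkin, Edelsbrunner and Yap \cite{dey} determine a
polytope with $v+(p+2)f$ finger probes; see also \cite{gkw}. By polarity,
$(p+2)v+f$ evaluations of the support function suffice, and the weak oracle
supplies these values. This bound has order $N^2$ already for a simplex.

\subsection{Our contribution}

We prove the following bounds on the number of calls to a weak oracle. They
hold for every $\B$ and for every way of choosing among the optimal points.
\begin{itemize}
\item A randomized algorithm makes at most $2\min(v,v_\B)+f$ calls with
probability one (Theorem \ref{thm:random}).
\item A deterministic algorithm makes at most $3N\log N+8N$ calls (Theorem
\ref{thm:det}). This is the main result. The number of its calls is also
$O(N+p\min(v,f))$, so it never exceeds the probing bound by more than a
constant factor.
\item The original algorithm can make $2^{v_\B}+f-2$ calls (Proposition
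\ref{prop:exp}), so it has to be modified. For $p\ge3$ every algorithm can be
forced to make $f+(3v-p-1)/2$ calls (Theorem \ref{thm:lower}).
\end{itemize}

The randomized bound rests on the folklore fact that a random linear function
has a unique minimizer. The difficulty is in the deterministic case, where an
adversary can select a polytope with edges orthogonal to the directions that
will be asked. We make each such coincidence cost the adversary a degree of
freedom, as in the correct test sequences of Heintz and Schnorr \cite{hs}.
The $p(p+1)$ degrees of freedom of the affine group would still be too many.
A preliminary phase uses the points returned by the oracle to halve their
number with every $p+1$ calls. The remaining degrees of freedom are estimated
in Section \ref{sec:freeze}. That estimate serves here only as a tool, and it
is proved in full.

As in the theorems we improve, only oracle calls are counted. The
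deterministic algorithm finds its directions by quantifier elimination and is
not meant for practical use. We do not know whether its logarithmic factor is
necessary.

\section{Separating oracles}\label{sec:oracle}

The following oracle is taken from \cite{csirmaz}.

\begin{definition}\rm
The {\it weak plane separating oracle} for $\B$ behaves as follows.

input: a halfspace $H=\{y: hy\ge M\}$ with $h\ne0$;

output: ``inside'' if $\B\subseteq H$, and some point of $\B_h$ otherwise.
\qed
\end{definition}

The choice of the point may depend on all earlier calls. One call is enough
to minimize a linear function on $\T$.

\begin{definition}\rm
A {\it probe} in direction $h\ne0$ calls the oracle with
$\{y: hy\ge\min_{s\in\S}hs\}$. Its {\it result} is the returned point, or a
vertex of $\S_h$ if the answer is ``inside.'' The probe is a {\it tie} if
$\dim\T_h\ge1$.
\qed
\end{definition}

In both cases the result lies in $\T_h$. Hence it is a vertex of $\T$ unless
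the probe is a tie. The algorithm is not told which probes are ties.

For a non-empty compact convex set $K$ and a point $y\notin K$ put
$$
   C(y,K)=\{h\in\R^p: hy<hx \mbox{ for all } x\in K\}.
$$
This set is open and non-empty, and it does not contain $0$. If $y\in\T$,
then a probe in any direction from $C(y,K)$ has its result outside $K$.

\section{Approximating algorithms}\label{sec:alg}

\subsection{The skeleton}

Our change to the algorithm of \cite{csirmaz} is that the point refuting a
facet is not added to the approximation. It is used only to identify an open
set of directions in which progress is certain.

\begin{algorithm}[Inner approximation with probes]\label{alg:skeleton}\rm
Start with $\S_0=\S$ and with no halfspace marked final. If every facet
halfspace of $\S_i$ is final, output $\S_i$. Otherwise submit a non-final
one, $H$, to the oracle. If the answer is ``inside,'' mark $H$ as final. If
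the answer is a point $y$, choose $h\in C(y,\S_i)$, probe in direction $h$,
and let $\S_{i+1}$ be the convex hull of $\S_i$ and the result of the probe.
Continue in the same way.
\qed
\end{algorithm}

\begin{proposition}\label{prop:skeleton}
If at most $\tau$ probes of Algorithm \ref{alg:skeleton} are ties, then it
outputs $\T$ after at most $2\min(v,v_\B)+f+2\tau$ calls.
\end{proposition}

\begin{proof}
We always have $\S\subseteq\S_i\subseteq\T$. A halfspace answered by
``inside'' contains $\S$ and $\B$, hence $\T$, and its boundary contains a
facet of $\S_i$. Thus it is a facet halfspace of $\T$. It is never submitted
again, so there are at most $f$ such answers.

Every other iteration uses two calls and produces a point of
$\T\setminus\S_i$. Unless the probe is a tie, this point is a vertex of $\T$
not found before. It lies outside $\S$, so it is also a vertex of $\B$. This
gives the bound. When the algorithm stops, $\S_i$ is an intersection of
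halfspaces containing $\T$, and so $\S_i=\T$.
\end{proof}

\subsection{Random directions}

\begin{theorem}\label{thm:random}
In Algorithm \ref{alg:skeleton} choose $h$ uniformly at random from a box
contained in $C(y,\S_i)$. The algorithm never gives a wrong output, and with
probability one it stops after at most $2\min(v,v_\B)+f$ calls.
\end{theorem}

\begin{proof}
The direction of a tie is orthogonal to an edge of $\T$, so it belongs to a
fixed finite union of hyperplanes. Whatever happened earlier, the next probe
is a tie with probability zero. Almost surely there are no ties, and
Proposition \ref{prop:skeleton} applies with $\tau=0$.
\end{proof}

\section{Freezing vertices and facets}\label{sec:freeze}

This section bounds the number of parameters needed to describe a polytope of
a given combinatorial type. The question goes back to Legendre and Steinitz;
see \cite{az,rsz}. Fixing vertices and facets in a suitable order also
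underlies the degeneracy criterion of \cite{rsz}. Our use of connected sets
of facets is inspired by Barnette \cite{barnette}, and the separate treatment
of a part of more than half size is the heavy--light device of \cite{st}.

\subsection{Semialgebraic sets}

We need two standard facts; see \cite{bpr} and \cite[Chapter 4]{vdd}. The
empty set has dimension $-\infty$.
\begin{itemize}
\item[(S1)] A set defined by a first order formula over the ordered field
$\R$ is semialgebraic, and its dimension can be computed from the formula.
The dimension of a finite union is the largest of the dimensions, and that of
a product is their sum. A semialgebraic subset of $\R^p$ of dimension less
than $p$ is nowhere dense.
\item[(S2)] For a semialgebraic map $\pi$ and an integer $e\ge0$, the set
$Y_e$ of points whose fiber has dimension $e$ is semialgebraic, and
$\dim\pi^{-1}(Y_e)=\dim Y_e+e$.
\end{itemize}
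In particular, injective semialgebraic maps preserve dimension. Also, a
semialgebraic map $\pi$ on a non-empty set $X$ has a fiber $X'$ with
\begin{equation}\label{eq:fiber}
   \dim X\le\dim\pi(X)+\dim X'.
\end{equation}

\subsection{Families of realizations}

Let $P$ be a $d$-dimensional polytope, $d\ge1$. A {\em realization} of $P$ in
a Euclidean space of dimension $d+1$ assigns a linear subspace $[G]$ to each
face $G$, including $\emptyset$ and $P$. We require that $\dim[G]=\dim G+1$,
and that $[G]\subseteq[G']$ exactly when $G\subseteq G'$. No convexity is
required.

Let $G$ be a facet of the face $G'$. If $w$ is a vertex of $G'$ outside $G$,
and $F$ is a facet of $P$ containing $G$ but not $G'$, then comparing
dimensions gives
\begin{equation}\label{eq:span}
   [G']=[G]+[w],\qquad [G]=[G']\cap[F].
\end{equation}
Applying this along chains of faces shows that every $[G]$ is the sum of the
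subspaces of its vertices. It is also the intersection of the subspaces of
the facets containing $G$.

A {\em family} $\X$ is a non-empty semialgebraic set of realizations of $P$,
with subspaces encoded by orthogonal projections. A face $G$ is {\em fixed}
if $[G]$ is the same throughout $\X$, and {\em moving} otherwise. A vertex is
{\em settled} if all facets containing it are fixed; then all faces
containing it are fixed. Dually, a facet is {\em settled} if all its
vertices, and hence all its faces, are fixed. A family is {\em anchored} if
it has a settled vertex or a settled facet.

Three operations produce new families.
\begin{itemize}
\item Orthogonal complements give a family for the polar of $P$. The
dimension is unchanged, and vertices and facets exchange roles.
\item If the vertex $u$ is fixed, the spaces $[G]/[u]$ with $u\in G$ give a
family $\X/u$ for the vertex figure at $u$. The vertices of this figure are
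the edges at $u$, and its facets are the facets containing $u$.
\item If the facet $F$ is fixed, the spaces $[G]$ with $G\subseteq F$ give a
family $\X|F$ for $F$.
\end{itemize}

To {\em freeze} some faces, let $\pi$ record their subspaces, and replace the
family by a fiber satisfying (\ref{eq:fiber}). These faces become fixed. The
dimension drops by at most $\dim\pi(\X)$, which we call the {\em price}. If a
sequence of freezings leaves a single realization, then the total price is an
upper bound on the original dimension.

Any vertex or facet can be frozen at price at most $d$. For a vertex of a
fixed edge, or a facet containing a fixed ridge, the price is at most $1$.
Freezing all faces containing a fixed vertex $u$ has price $\dim(\X/u)$.
Freezing all faces of a fixed facet $F$ has price $\dim(\X|F)$.

We also use that for $d\ge2$ the facets avoiding a given vertex are connected
under adjacency. In polar form, the vertices outside a given facet induce a
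connected graph. Indeed, each of them is joined to the face farthest from
that facet by an edge path along which the distance increases, and the graph
of that face is connected.

\subsection{The dimension of a family}

\begin{proposition}\label{prop:anchored}
If an anchored family has $n$ moving vertices and facets in total, then its
dimension is at most $n\log n$.
\end{proposition}

\begin{proof}
If $n\le1$, then all vertices or all facets are fixed, and the dimension is
$0$. Assume $n\ge2$ and use induction on $d$. For $d=1$ each endpoint counts
both as a vertex and as a facet. One endpoint is fixed, so the dimension is
at most $1$.

Let $d\ge2$. By polarity we may assume that a vertex $u_0$ is settled. List
the vertices as $u_0,u_1,\dots$ so that each $u_i$ with $i\ge1$ has an
earlier neighbor. Let $U_i$ be the set of moving vertices whose first
neighbor in the list is $u_i$. Let $W_i$ be the set of moving facets whose
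first vertex is $u_i$. These sets refer to the original family. With
$n_i=|U_i|+|W_i|$ we have $\sum_i n_i=n$.

{\em Vertex steps.} Before step $i$, the vertices $u_0,\dots,u_{i-1}$ are
settled and all their neighbors are fixed. In particular $u_i$ is fixed. The
step has two parts:
\begin{itemize}
\item[(a)] freeze all faces containing $u_i$;
\item[(b)] freeze the vertices in $U_i$.
\end{itemize}
For $i=0$ part (a) is free. For $i\ge1$ the current family $\X/u_i$ is
anchored, since the edge to an earlier neighbor is a settled vertex of it.
Its moving facets belong to $W_i$. If an edge $u_iw$ is moving, then $w$ is
still moving, and so $w\in U_i$. By induction the price of (a) is at most
$n_i\log n_i$.

After (a), each vertex in $U_i$ lies on a fixed edge, so the price of (b) is
at most $n_i$. Now $u_i$ is settled and all its neighbors are fixed. If $i=0$
or $n_i\le n/2$, the whole step costs at most $n_i\log n$. When this
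condition holds for every $i$, performing all steps proves the claim.

Otherwise there is a unique $k\ge1$ with $n_k>n/2$; put $u=u_k$. Perform
steps $0,\dots,k-1$ and only part (a) of step $k$. The price so far is at
most $(n_0+\dots+n_k)\log n$. Let
$$
   U'=\bigcup_{i>k}U_i,\qquad W'=\bigcup_{i>k}W_i,
$$
so that $|U'|+|W'|<n/2$. Every facet which still moves is in $W'$ and avoids
$u$. Every vertex which still moves is in $U'$ or in $U_k$. We finish by
processing facets, which fixes the vertices in $U_k$ at no cost.

{\em Facet steps.} List the facets avoiding $u$ as $F_0,F_1,\dots$ so that
$u_0\in F_0$ and each later facet is adjacent to an earlier one. Assign each
vertex in $U'$ to the first $F_j$ containing it; there is one because
$u\notin U'$. Assign each facet in $W'$ to the first $F_j$ adjacent to it. If
$m_j$ elements are assigned to $F_j$, then $\sum_j m_j=|U'|+|W'|<n/2$.

Before step $j$, the facets $F_0,\dots,F_{j-1}$ are settled and all facets
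adjacent to them are fixed. Then $F_j$ is fixed; for $j=0$ this holds because
$u_0\in F_0$. The current family $\X|F_j$ is anchored, by the vertex $u_0$ if
$j=0$, and by a ridge shared with an earlier facet otherwise.

A vertex $w\in U_k$ lying on $F_j$ is already fixed. Indeed, the edge $uw$ is
fixed and $u\notin F_j$, so $[w]=[uw]\cap[F_j]$ by (\ref{eq:span}). Hence all
moving vertices of $F_j$ are assigned to $F_j$. If a ridge $F_j\cap F$ is
moving, then the facet $F$ is still moving, and so it is assigned to $F_j$ as
well.

By induction we can freeze all faces of $F_j$ at price at most $m_j\log m_j$.
Each facet assigned to $F_j$ then contains a fixed ridge, and we freeze these
facets at price at most $m_j$. This restores the invariant, and the step
costs at most $m_j\log(2m_j)\le m_j\log n$.

After the last step all facets are fixed. The total price is at most
$(n_0+\dots+n_k+\sum_j m_j)\log n=n\log n$.
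\end{proof}

\begin{proposition}\label{prop:general}
Let $P$ be a $d$-dimensional polytope with $n$ vertices and facets in total.
Every family for $P$ has dimension at most $d(d+1)+n\log(2n)$.
\end{proposition}

\begin{proof}
For $d=1$ the dimension is at most $2$. Let $d\ge2$, and take a vertex $u$
and a facet $F$ with $u\notin F$. Suppose that $a$ vertices lie outside $F$
and $b$ facets avoid $u$. Polarity exchanges $a$ and $b$, so we may assume
$a\le b$. Let $n'$ be the number of neighbors of $u$ plus the number of
facets containing $u$. Then $b\le n-n'$.

Freeze $u$ and $F$ at price at most $2d$. Next freeze all faces containing
$u$. By induction on $d$ this costs at most $(d-1)d+n'\log(2n)$. The
neighbors of $u$ on $F$ are now fixed by (\ref{eq:span}). The other neighbors
lie on fixed edges, and we freeze them at total price at most $a\le n-n'$.

The resulting family is anchored at $u$ and has at most $n-n'$ moving
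vertices and facets. By Proposition \ref{prop:anchored} its dimension is at
most $(n-n')\log n$. Adding the prices to this gives the claim.
\end{proof}

Let $X(m,g)\subset(\R^p)^m$ consist of the tuples of $m$ distinct points
which form the vertex set of a $p$-dimensional polytope with $g$ facets. We
identify a tuple with the labeled polytope it spans. The set $X(m,g)$ is a
finite union of semialgebraic pieces, one for each labeled face lattice. The
assignment $[G]=\mathrm{span}\{(1,x):x\in G\}$ maps each piece injectively
onto a family. Therefore
\begin{equation}\label{eq:dim}
   \dim X(v,f)\le p(p+1)+N\log(2N).
\end{equation}
Freezing all vertices, or all facets, one by one also gives
\begin{equation}\label{eq:trivial}
   \dim X(v,f)\le p\min(v,f).
\end{equation}

\section{Choosing directions deterministically}\label{sec:det}

\subsection{Admissible directions}

Suppose that probes in directions $h_1,\dots,h_{k-1}$ had results
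$z_1,\dots,z_{k-1}$. For integers $0\le j_t<p$ let
$X(m,g;j_1,\dots,j_{k-1})$ be the set of $A\in X(m,g)$ such that
$$
   z_t\in A_{h_t}\mbox{ and }\dim A_{h_t}=j_t
   \quad\mbox{for all }t<k.
$$
This set is semialgebraic. The algorithm does not know which values of $m$,
$g$ and $j_t$ describe $\T$, so it guards against many of them at once.

\begin{definition}\label{def:adm}\rm
A vector $h\ne0$ is {\it admissible} for the $k$-th probe if
\begin{equation}\label{eq:adm}
   \dim\{A\in X:\dim A_h=e\}\le\dim X-e
\end{equation}
holds for every $0\le e<p$ and every non-empty set
$X=X(m,g;j_1,\dots,j_{k-1})$ with $m+g\le k+p^2$.
\qed
\end{definition}

\begin{proposition}\label{prop:adm}
Every non-empty open subset of $\R^p$ contains an admissible rational vector.
\end{proposition}

\begin{proof}
Fix $X$ and $e$, and let $Z$ be the set of pairs $(A,h)$ with $A\in X$ and
$\dim A_h=e$. For a given $A$, such vectors $h$ are orthogonal to one of
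finitely many $e$-dimensional faces. Hence $\dim Z\le\dim X+p-e$.

Now project $Z$ to the coordinate $h$. A vector violating (\ref{eq:adm}) has
a non-empty fiber of dimension at least $\dim X-e+1$. By (S2) these vectors
form a semialgebraic set of dimension at most $p-1$. There are finitely many
pairs $(X,e)$, so the inadmissible vectors are nowhere dense.
\end{proof}

Fix an enumeration of the rational vectors. To {\em choose from} an open set
means to take its first admissible rational vector. By (S1) admissibility is
decidable, using exact arithmetic and comparisons on the earlier results.

\subsection{The algorithm}

\begin{algorithm}[Deterministic inner approximation]\label{alg:det}\rm
Execute the following three phases.
\begin{itemize}
\item[(\ref{alg:det}.1)] Probe in the $2p$ positive and negative coordinate
directions to obtain a box $\Omega\supseteq\T$. These probes are not included
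in the numbering of Definition \ref{def:adm}; all later ones are.
\item[(\ref{alg:det}.2)] Perform $\lceil\log p\rceil$ {\em rounds} of $p+1$
probes each. Choose the first direction of a round from $\R^p$. For each
later probe, let $L$ be the affine hull of the earlier results of the same
round, take a vertex $s$ of $\S$ outside $L$, and choose the direction from
$C(s,L\cap\Omega)$.
\item[(\ref{alg:det}.3)] Run Algorithm \ref{alg:skeleton}, choosing each
direction from $C(y,\S_i)$.
\qed
\end{itemize}
\end{algorithm}

The vertex $s$ exists because $\dim L<p$. The result of the probe lies in
$\Omega$ but not in $L\cap\Omega$. Thus the $p+1$ results of each round are
affinely independent.

\begin{theorem}\label{thm:det}
With any weak plane separating oracle, Algorithm \ref{alg:det} outputs
$\T=\conv(\B\cup\S)$ after at most
$$
   3N\log N+8N
$$
calls. The number of calls is also $O(N+p\min(v,f))$, with an absolute
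implied constant.
\end{theorem}

\begin{proof}
Put $j_t=\dim\T_{h_t}$, $X_k=X(v,f;j_1,\dots,j_k)$ and $d_k=\dim X_k$. The
sets $X_k$ decrease and all contain a labeling of $\T$, so
$d_0\ge d_1\ge\dots\ge0$. Admissibility gives
\begin{equation}\label{eq:drop}
   d_k\le d_{k-1}-j_k\quad\mbox{whenever }k\ge N-p^2.
\end{equation}
Write $\rho=N\log(2N)$. By (\ref{eq:dim}) we have $d_0\le\rho+p(p+1)$. We
claim that the number $\tau$ of ties in the last phase satisfies
\begin{equation}\label{eq:ties}
   \tau\le\rho+N+p.
\end{equation}

If $N>p^2$, then by (\ref{eq:drop}) all but at most $N-p^2$ ties decrease
$d_k$. Hence $\tau\le N-p^2+d_0$, which implies (\ref{eq:ties}).

Suppose $N\le p^2$, so that (\ref{eq:drop}) holds for every probe. Consider a
round consisting of the probes $t=k+1,\dots,\ell$, and let $J$ be the sum of
their values $j_t$. On the one hand,
\begin{equation}\label{eq:round1}
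   d_\ell\le d_k-J.
\end{equation}
On the other hand, let $Z$ be the set of tuples $(A,x_{k+1},\dots,x_\ell)$
such that $A\in X_0$ and each $x_t$ lies on some $j_t$-dimensional face of
$A$. Then $\dim Z\le d_0+J$. For $A\in X_\ell$ and an invertible affine map
$\gamma$ of $\R^p$, the tuple
$$
   (\gamma(A),\gamma(z_{k+1}),\dots,\gamma(z_\ell))
$$
belongs to $Z$. The $p+1$ points $z_t$ are affinely independent, so this
tuple determines $\gamma$, and then $A$. The affine group has dimension
$p(p+1)$. Hence $d_\ell+p(p+1)\le d_0+J$, and so
\begin{equation}\label{eq:round2}
   d_\ell\le\rho+J.
\end{equation}
Adding (\ref{eq:round1}) and (\ref{eq:round2}) eliminates $J$:
$$
   d_\ell-\rho\le(d_k-\rho)/2.
$$
After $\lceil\log p\rceil$ rounds the dimension is therefore at most
$\rho+p+1$. Each later tie decreases it, which proves (\ref{eq:ties}).

By Proposition \ref{prop:skeleton} the algorithm outputs $\T$, and the number
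of calls is at most
$$
   2p+(p+1)\lceil\log p\rceil+2N+2(\rho+N+p).
$$
Since $p+1\le N/2$ and $\lceil\log p\rceil\le\log N$, this is at most
$3N\log N+8N$.

Finally, (\ref{eq:drop}) and (\ref{eq:trivial}) give $\tau\le N+p\min(v,f)$.
As $\min(v,f)>p$, the first two phases use $O(p\min(v,f))$ calls. This proves
the second bound.
\end{proof}

\subsection{Solving multiobjective problems}\label{subsec:molp}

In a MOLP problem with $p$ objectives, the attainable objective vectors form
a polyhedron $\Q\subset\R^p$. As in \cite{csirmaz}, assume that $\Q$ is
non-empty and each objective is bounded from below. The target is
$\T=\Q+\R^p_\ge$, the oracle minimizes over $\Q$, and the initial
approximation is $\S=y_0+\R^p_\ge$ for a known $y_0\in\Q$. Here $v$ and $f$
count the ordinary (non-ideal) vertices and facets of $\T$.

\begin{theorem}\label{thm:molp}
The polyhedron $\Q+\R^p_\ge$ can be found with at most $2v+f$ weak oracle
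calls almost surely, and with at most $2N\log N+4N$ calls deterministically.
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg:skeleton} with probe directions restricted to $h>0$.
Each $\S_i$ is a polytope plus $\R^p_\ge$. Its facet normals are
non-negative, and $\min_{x\in\S_i}hx$ is continuous for $h\ge0$. Perturbing
the normal of the refuted facet shows that the vectors $h>0$ with
$hy<\min_{x\in\S_i}hx$ form a non-empty open set. For $h>0$ the face
$\T_h=\Q_h$ is bounded. The proofs of Proposition \ref{prop:skeleton} and
Theorem \ref{thm:random} now apply unchanged.

For the deterministic bound, let $X(m,g)$ consist of the vertex tuples of
polyhedra with recession cone $\R^p_\ge$, $m$ vertices and $g$ facets.
Proposition \ref{prop:adm} holds within the positive orthant, with the same
proof. For such a polyhedron $A$, the closed cone generated by
$\{1\}\times A$ is pointed, so it is a cone over a $p$-dimensional polytope.
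The spans of its faces form a realization. Its intersection with the
hyperplane $x_0=0$ is the facet $\{0\}\times\R^p_\ge$, which does not depend
on $A$ and so is settled.

Proposition \ref{prop:anchored} therefore gives $d_0\le N\log N$, and the
first two phases of Algorithm \ref{alg:det} can be omitted. By
(\ref{eq:drop}) there are at most $N+N\log N$ ties. The bound follows from
Proposition \ref{prop:skeleton}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The original algorithm}

The bound $2^{v_\B}+f$ of \cite{csirmaz} allows any initial polytope and any
order of the facets. In this generality it is sharp up to an additive
constant. The example uses an initial polytope with many facets.

\begin{proposition}\label{prop:exp}
Let $\B$ be a simplex. For a suitable $\S\subset\B$, order of facets and weak
oracle, the inner approximation algorithm of \cite{csirmaz} makes
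$2^{v_\B}+f-2$ calls.
\end{proposition}

\begin{proof}
Let $n=p+1$, and let $\B$ be the standard simplex in the hyperplane
$\sum x_i=1$ of $\R^n$. Take $s_1>\dots>s_n>0$ with sum $1$ and $s_1>1-1/n$.
Let $\S$ be the permutohedron spanned by the permutations of this vector. For
each non-empty proper subset $J$ of the coordinates it has the facet
halfspace
$$
   H_J:\quad\sum\nolimits_{i\in J}x_i\le s_1+\dots+s_{|J|}.
$$
The right hand side lies strictly between $1-1/n$ and $1$.

Submit these halfspaces in order of non-increasing $|J|$. The oracle may
answer $H_J$ by the average $b_J$ of the unit vectors indexed by $J$. If $I$
precedes $J$, then $I\not\subseteq J$, so the coordinates of $b_I$ in $J$ sum
to at most $1-1/n$. Thus $H_J$ is still a facet halfspace when its turn
comes. After these $2^n-2$ calls the approximation is $\B$, and $f$ more
calls confirm its facets.
\end{proof}

\subsection{Arbitrary algorithms}

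We call a possibly randomized algorithm {\em correct} if, for every input and
every weak oracle, it stops with probability one and never gives a wrong
output.

\begin{theorem}\label{thm:lower}
Let $p\ge3$, $k\ge1$ and $\delta>0$. For every correct algorithm there are
polytopes $\S\subset\B$ with $v=p+1+2k$, and a weak oracle, for which the
algorithm makes at least $v+f+k$ calls with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Fix a simplex $\B_0$ and a simplex $\S$ in its interior. For
$\B\supseteq\B_0$ we use the oracle which, whenever it returns a point,
returns the average of the vertices of $\B_h$. Normals are scaled to unit
length. A call with normal $h$ is said to be {\em at} the face $\B_h$.

Every terminating run contains a call at each vertex. Otherwise some vertex
is never returned. Cutting off a small neighborhood of it leaves all answers
legal, contrary to correctness. There is also a call at each facet $F$.
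Otherwise a point $x$ in the relative interior of $F$ satisfies
$hx>\min_{y\in\B}hy$ for every normal $h$ used. Adding to $\B$ an outside
point close enough to $x$ then leaves all answers legal. It remains to force
$k$ calls at edges.

We construct $\B_0\subset\dots\subset\B_k$ and a facet $F_i$ of each $\B_i$,
with inner normal $a_i$. The polytope $\B_i$ will have $p+1+2i$ vertices, and
its faces in directions $a_0,\dots,a_{i-1}$ will be distinct edges. Let $E_i$
be the event that the run on $\B_i$ stops, and uses all of
$a_0,\dots,a_{i-1}$ before it first uses $a_i$. We ensure
$\Pr(E_i)\ge1-i\delta/k$. For $i=0$ any facet will do.

Take a segment $I$ in the relative interior of $F_i$, and put
$$
   \B_{i+1}=\conv(\B_i\cup(I-\eps a_i)),\qquad\eps>0.
$$
Its face in direction $a_i$ is the edge $I-\eps a_i$. Let $F_{i+1}$ be a
facet containing this edge. Since $p\ge3$, we have $a_{i+1}\ne a_i$.

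For a fixed normal $h\ne a_i$ the face $(\B_i)_h$ misses $I$, so
$(\B_{i+1})_h=(\B_i)_h$ for all small $\eps$. Thus, for small $\eps$, the old
vertices remain vertices, and the edges in directions $a_0,\dots,a_{i-1}$ are
preserved.

Fix random choices for which $E_i$ occurs. The run on $\B_i$ is finite. For
all small $\eps$, each normal used before the first $a_i$ has the same face
in $\B_i$ and in $\B_{i+1}$, and so differs from $a_{i+1}$. The two runs then
make the same calls up to and including the first one with normal $a_i$. By
continuity of measure, a single $\eps>0$ works on a part of $E_i$ of
probability at least $\Pr(E_i)-\delta/k$. Almost surely the run on $\B_{i+1}$
stops and contains a call at $F_{i+1}$. This gives the bound on
$\Pr(E_{i+1})$.

On the event $E_k$, the run on $\B=\B_k$ has calls at $v$ vertices, $f$
facets and $k$ edges.
\end{proof}

\section{Remarks}\label{sec:remarks}

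\subsection{Outer approximation}

The weak point separating oracle of \cite{csirmaz} fixes an interior point
$o$ of $\B$. Given a point $x$, it either reports $x\in\B$, or returns a
halfspace supporting $\B$ where the segment $ox$ leaves $\B$. Suppose that
$o$ is known and is also interior to $\S$, and take it as the origin.

Let $\B^\circ$ be the polar of $\B$, and put $\mu=\max_{y\in\B^\circ}xy$.
Then $x\in\B$ exactly when $\mu\le1$. Otherwise the segment leaves $\B$ at
$x/\mu$. The supporting halfspaces there are $\{z:yz\le1\}$, where
$y\in\B^\circ$ and $xy=\mu$. Hence this oracle is a weak plane separating
oracle for $\B^\circ$ on halfspaces of the form $\{y:xy\le1\}$.

When our algorithms start from $\S^\circ$, every halfspace they submit
contains $\S^\circ$, and so has this form. They compute
$\conv(\B^\circ\cup\S^\circ)=(\B\cap\S)^\circ$. Consequently, if $\B\cap\S$
has $v$ vertices and $f$ facets, it is found with at most $v+2f$ calls almost
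surely, and with at most $3N\log N+8N$ calls deterministically.

\subsection{Using finitely many random values}

The continuous distribution in Theorem \ref{thm:random} can be avoided.
Choose the direction of the $t$-th probe uniformly from a rational grid
inside $C(y,\S_i)$ with $t^4$ values in each coordinate. A hyperplane
contains at most a $t^{-4}$ fraction of the grid, and $\T$ has fewer than
$v^2$ edges. The expected number of ties is thus at most
$\sum_t\min(1,v^2t^{-4})=O(\sqrt v)$, and the expected number of calls is at
most $2v+f+O(\sqrt v)$.

\subsection{Remaining gaps}

For randomized algorithms and $p\ge3$, the best constant $c$ in a bound of
the form $cv+f$ lies between $3/2$ and $2$. For deterministic algorithms the
worst case lies between $N$ and $O(N\log N)$. Theorem \ref{thm:det} gives the
optimal order whenever $p\min(v,f)=O(N)$. It would be interesting to know
whether $O(N)$ calls always suffice.

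\begin{thebibliography}{99}

\bibitem{az} K. A. Adiprasito and G. M. Ziegler, Many projectively unique
polytopes, {\em Invent. Math.} 199 (2015), 581--652.

\bibitem{barnette} D. W. Barnette, The minimum number of vertices of a simple
polytope, {\em Israel J. Math.} 10 (1971), 121--125.

\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy, {\em Algorithms in Real
Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{bokler} F. B\"okler and P. Mutzel, Output-sensitive algorithms for
enumerating the extreme nondominated points of multiobjective combinatorial
optimization problems, in {\em Proc. ESA 2015}, 288--299.

\bibitem{csirmaz} L. Csirmaz, Inner approximation algorithm for solving
linear multiobjective optimization problems, {\em Optimization} 70 (2021);
arXiv preprint, August 2018.

\bibitem{dey} D. Dobkin, H. Edelsbrunner and C. K. Yap, Probing convex
polytopes, in {\em Proc. 18th STOC}, 1986; also in {\em Autonomous Robot
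Vehicles}, Springer, 1990, 328--341.

\bibitem{vdd} L. van den Dries, {\em Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{els} M. Ehrgott, A. L\"ohne and L. Shao, A dual variant of Benson's
``outer approximation algorithm'' for multiple objective linear programming,
{\em J. Global Optim.} 52 (2012), 757--778.

\bibitem{emiris} I. Z. Emiris, V. Fisikopoulos, C. Konaxis and L.
Pe\~naranda, An oracle-based, output-sensitive algorithm for projections of
resultant polytopes, arXiv:1108.5985.

\bibitem{gkw} P. Gritzmann, V. Klee and J. Westwater, Polytope containment
and determination by linear probes, {\em Proc. London Math. Soc.} 70 (1995),
691--720.

\bibitem{hs} J. Heintz and C. P. Schnorr, Testing polynomials which are easy
to compute, in {\em Proc. 12th STOC}, 1980, 262--272.

\bibitem{nemesch} L. Nemesch, S. Ruzika, C. Thielen and A. Wittmann, An
adaptive algorithm for the approximation of general linear-parametric
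optimization problems, arXiv:2606.17552, 2026.

\bibitem{rsz} L. Rastanawi, R. Sinn and G. M. Ziegler, On the dimensions of
the realization spaces of polytopes, arXiv:2007.00645, 2020.

\bibitem{st} D. D. Sleator and R. E. Tarjan, A data structure for dynamic
trees, {\em J. Comput. System Sci.} 26 (1983), 362--391.

\bibitem{ziegler} G. M. Ziegler, {\em Lectures on Polytopes}, Springer, 1995.

\end{thebibliography}

\end{document}
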